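# When Does Quantile Regression Dominate Distributional Regression? Average Efficiency in the Linear Location Model

Claude

*Autonomous unpublished manuscript*

**Abstract**

A conditional distribution can be estimated by distributional regression (DR) or by quantile regression (QR). Koenker, Leorato and Peracchi (2013) proved that, under correct specification, the asymptotic relative efficiency of the two approaches is the same for probabilities and for quantiles. Their examples show that it can lie on either side of one. We determine when the approaches can be ranked once asymptotic variances are averaged over the regressors. Consider a linear location model whose error distribution $G$, with density $g$, is also the DR link, and let $w=g^2/[G(1-G)]$ be positive, continuous and bounded. On average, QR is at least as efficient as DR at every quantile level, for all coefficients and all regressors with finite nonsingular second moments, if and only if $w$ is log-concave. The same holds for probabilities at every cutoff if and only if $G$ is symmetric and $w$ is unimodal. Logit and probit satisfy both conditions. With logistic errors and bounded regressors, the ranking at every quantile level extends to all estimators that are regular in the DR model, and none of them removes more than a quarter of the gap in integrated risk between DR and QR.

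KEYWORDS. Quantile regression, distributional regression, asymptotic relative efficiency, log-concavity, information bounds, linear location model.

JEL CLASSIFICATION. C14, C21, C25.

## 1 Introduction

This paper compares two ways of learning the distribution of a scalar outcome $Y$ given regressors $X$ from a random sample. Distributional regression (DR) targets the conditional distribution function (CDF) $F(y\mid x)$ and fits a binary regression to $1\{Y\le y\}$ at each cutoff $y$. Quantile regression (QR) targets the conditional quantile function (CQF) $Q(p\mid x)$ and fits a linear function of $x$ at each level $p$. Either estimate can be inverted, so both approaches deliver both functions.

QR is due to Koenker and Bassett (1978). DR was proposed by Foresi and Peracchi (1995), and Peracchi (2002) argued for its statistical convenience. Chernozhukov, Fernández-Val and Melly (2013) developed limit theory for both and compared them by simulation.

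The work closest to ours is Koenker, Leorato and Peracchi (2013), henceforth KLP. Their key result, Theorem 5, implies that under correct specification the asymptotic relative efficiency (ARE) of QR to DR is the same for the CDF and the CQF. It does not say whether this common value exceeds one. KLP study that question for a single Bernoulli, uniform or Gaussian regressor, largely numerically. They find that QR tends to do better, with exceptions at extreme quantile levels, for weak regressors and under heteroskedasticity. Leorato and Peracchi (2015) extend the comparison to monotone estimators and to misspecification. Recently, Kato and Sasaki (2026) showed that the unconditional quantile partial effect is $\sqrt n$-estimable in the QR model but is irregular in the DR model. To our knowledge, no ranking of the CDF or CQF estimators has been established for general regressors.

We supply such a ranking for the linear location model, with asymptotic variances averaged over the distribution of the regressors. Theorem 1 gives necessary and sufficient conditions on the error distribution for QR to dominate at every quantile level, or at every cutoff, whatever the regressors and coefficients. Logistic and Gaussian errors satisfy both conditions, so for them the exceptions in the tails disappear on average. The theorem also gives the exact range of the pointwise ARE, which shows that averaging cannot be dispensed with.

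One might suspect that DR loses only because it treats each cutoff separately. For logistic errors and bounded regressors, Theorem 2 shows otherwise: at no quantile level can an estimator that is regular in the DR model have a smaller average variance than ordinary QR. Theorem 3 adds that every such estimator retains at least three quarters of the excess integrated risk of DR.

Section 2 sets out the model and Section 3 compares the usual estimators. Section 4 treats estimators that pool cutoffs. Section 5 extends the ranking at every cutoff to weighted QR under heteroskedasticity, and Section 6 concludes. Proofs are in Appendix A.

## 2 The linear location model

The data are a random sample of size $n$ from

$$Y=X^\top\theta+U, \tag{1}$$

where $X$ is a random $d$-vector whose first element is one, and $U$ is independent of $X$. We call the distribution of $X$ the *design*, denote its support by $\mathscr X$, and write $T=X^\top\theta$. The only general restriction on the design is that $P=\mathrm E\,XX^\top$ is finite and nonsingular.

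Throughout, $U$ has distribution function $G$ with a positive continuous density $g$, and

$$w(u)=\frac{g(u)^2}{\psi(u)},\qquad \psi(u)=G(u)[1-G(u)],$$

is bounded. With $u_p=G^{-1}(p)$, we have $F(y\mid x)=G(y-x^\top\theta)$ and $Q(p\mid x)=x^\top\theta+u_p$. Hence DR with link $G$ and linear QR are both correctly specified.

Let $\mathscr V_t$ be the linear span of $\{x\in\mathscr X: x^\top\theta=t\}$. We say that the design is *saturated* for $\theta$ if $\mathbb R^d$ is the direct sum of the spaces $\mathscr V_t$. This is so when all slopes are zero, or when $\mathscr X$ has exactly $d$ points. It is never so when $T$ has more than $d$ support points.

For symmetric matrices, $A\succeq B$ means that $A-B$ is positive semidefinite.

## 3 Estimating the conditional distribution

We first recall the asymptotic variances $V(\cdot)$ of the $\sqrt n$-rescaled estimators. They hold under standard regularity conditions (KLP, Sections 3 and 4). Theorem 1 is a statement about these expressions and needs only the assumptions of Section 2.

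### 3.1 DR approach

The estimator of the CDF is $\hat F(y\mid x)=G(x^\top\hat\nu(y))$, where $\hat\nu(y)$ maximizes the binary likelihood at cutoff $y$. Its inverse is $\hat Q(p\mid x)$. The information matrix at $y$ is

$$A(y)=\mathrm E\,[w(y-T)XX^\top],$$

and

$$V(\hat F(y\mid x))=g(y-x^\top\theta)^2\,x^\top A(y)^{-1}x,\qquad V(\hat Q(p\mid x))=x^\top A(u_p+x^\top\theta)^{-1}x. \tag{2}$$

### 3.2 QR approach

The estimator $\tilde Q(p\mid x)$ of the CQF is the linear function of $x$ that minimizes the sample asymmetric absolute loss at level $p$. Its inverse is $\tilde F(y\mid x)$. We have

$$V(\tilde F(y\mid x))=\psi(y-x^\top\theta)\,x^\top P^{-1}x,\qquad V(\tilde Q(p\mid x))=\frac{x^\top P^{-1}x}{w(u_p)}. \tag{3}$$

### 3.3 Relative efficiency

In model (1), Theorem 5 of KLP says that at $y=Q(p\mid x)$ the variance of either CDF estimator is $g(u_p)^2$ times that of the corresponding CQF estimator. There is thus a single pointwise ARE,

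$$e(p,x)=\frac{V(\hat Q(p\mid x))}{V(\tilde Q(p\mid x))}=\frac{V(\hat F(y\mid x))}{V(\tilde F(y\mid x))}.$$

To measure precision for a unit drawn at random from the population, define

$$ARE_Q(p)=\frac{\mathrm E\,V(\hat Q(p\mid X))}{\mathrm E\,V(\tilde Q(p\mid X))},\qquad ARE_F(y)=\frac{\mathrm E\,V(\hat F(y\mid X))}{\mathrm E\,V(\tilde F(y\mid X))},$$

where the expectations are over the design and the value $+\infty$ is allowed. Both ratios are weighted averages of $e$. The first holds the quantile level fixed and the second holds the cutoff fixed. Note that $\mathrm E\,V(\tilde Q(p\mid X))=d/w(u_p)$.

Our main result determines when these ratios are always at least one.

**Theorem 1** *Fix $G$ as in Section 2.*

*(i) $ARE_Q(p)\ge1$ for every dimension $d$, design, $\theta$ and $p\in(0,1)$ if and only if $\ln w$ is concave. If $\ln w$ is strictly concave then, for any given $p$, equality holds if and only if the design is saturated for $\theta$.*

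*(ii) $ARE_F(y)\ge1$ for every dimension $d$, design, $\theta$ and $y\in\mathbb R$ if and only if $G$ is symmetric about its median and $w$ is nonincreasing to the right of the median.*

*(iii) For any given $p$, as the design, $\theta$ and $x\in\mathscr X$ vary, the pointwise ratio $e(p,x)$ has infimum $w(u_p)/\sup w$ and supremum $+\infty$.*

When a condition in (i) or (ii) fails, a single regressor taking three values is enough to make DR strictly better at some level or cutoff. The condition in (ii) also appears in KLP's comparison of coefficient estimators for a Bernoulli regressor. The following examples show that neither condition implies the other.

**1. Logistic errors.** If $G(u)=\Lambda(u)=1/(1+e^{-u})$, then $w=\Lambda(1-\Lambda)$ and $(\ln w)''=-2w<0$. Both conditions hold.

**2. Gaussian errors.** Here $w(u)=h(u)h(-u)$, where $h$ is the standard normal hazard rate. Since $(\ln h)''(u)=-\operatorname{Var}(U\mid U>u)<0$, both conditions hold.

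**3. Extreme value errors.** For the complementary log-log link, $1/w(u)=\sum_{j\ge1}e^{(j-2)u}/j!$ is log-convex, but $G$ is asymmetric. Only the condition in (i) holds.

**4. Laplace errors.** Now $w(u)=1/(2e^{|u|}-1)$, whose logarithm is strictly convex for $u>0$. Only the condition in (ii) holds. In particular, log-concavity of $g$ does not suffice for (i).

Because (i) holds level by level, it is preserved by integration against any nonnegative weight in $p$. For log-concave $w$, it therefore ranks the two approaches under the Cramér–von Mises, Anderson–Darling and integrated squared error criteria for the CDF, all at once. Moreover, QR achieves this without knowing $G$, whereas DR uses the true link.

## 4 Pooling information across cutoffs

The estimator $\hat\nu(y)$ uses only the indicators $1\{Y_i\le y\}$. If the DR specification holds at all cutoffs, other indicators may be informative as well. Chen, Lin, Wang and Ying (2017) study the analogous pooling of quantile levels in QR through parametric submodels. We now ask whether pooling can overturn Theorem 1(i).

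In this section $X$ is bounded and $G=\Lambda$. We write $\lambda=\Lambda(1-\Lambda)$, so that $g=w=\psi=\lambda$.

### 4.1 DR approach

The logit DR model consists of the conditional distributions of the form $F(y\mid x)=\Lambda(x^\top\nu(y))$. Let $\mathscr B$ be the space of bounded functions $b:\mathbb R\to\mathbb R^d$ with a bounded continuous derivative. For $b\in\mathscr B$ and $|h|$ small,

$$F_h(y\mid x)=\Lambda\big(y-x^\top\theta+h\,x^\top b(y)\big) \tag{4}$$

is a member of this model. Let $Q_h$ be its CQF.

An estimator $\check Q(p\mid x)$ is *regular in the DR model* if, under sampling from $F_{1/\sqrt n}$, the law of $\sqrt n[\check Q(p\mid x)-Q_{1/\sqrt n}(p\mid x)]$ has a limit that is the same for all $b\in\mathscr B$. We write $V(\check Q(p\mid x))$ for the second moment of that limit, and take it to be measurable in $(p,x)$. The estimator may use the full sample in any way, and its limit need not be Gaussian.

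### 4.2 Relative efficiency

Define

$$M(y)=\mathrm E\,[\Lambda(y-T)XX^\top],\qquad N(y)=M(y)-M(y)P^{-1}M(y).$$

**Theorem 2** *Suppose that (1) holds with $G=\Lambda$ and $X$ bounded. Fix $p\in(0,1)$, and let $\check Q(p\mid x)$ be regular in the DR model for each $x\in\mathscr X$.*

*(i) At $y=Q(p\mid x)$,*

$$V(\check Q(p\mid x))\ \ge\ x^\top\left[\tfrac23A(y)+\tfrac13N(y)\right]^{-1}x\ \ge\ x^\top N(y)^{-1}x .$$

*(ii) We have*

$$\mathrm E\,V(\check Q(p\mid X))\ \ge\ \frac d{p(1-p)}=\mathrm E\,V(\tilde Q(p\mid X)), \tag{5}$$

*with strict inequality unless the design is saturated for $\theta$.*

*(iii) If $X^\top\theta$ has a continuous distribution and $\theta$ is replaced by $\tau\theta$, then the left side of (5) tends to infinity as $\tau\to\infty$, uniformly over regular estimators.*

Theorem 2 compares two models at the distributions they share. Each model has $d$ coefficient functions, indexed by $y$ in one case and by $p$ in the other. Leaving these functions unrestricted costs more in the first case, and by (iii) the ratio of the costs has no upper bound.

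To quantify what pooling can achieve, consider the integrated risk

$$\mathscr R(\check Q)=\int_0^1p(1-p)\,\mathrm E\,V(\check Q(p\mid X))\,dp .$$

By (2) and (3), $\mathscr R(\hat Q)=\int\mathrm E\,V(\hat F(y\mid X))\,dy$ and $\mathscr R(\tilde Q)=\int\mathrm E\,V(\tilde F(y\mid X))\,dy=d$. Thus $\mathscr R$ corresponds to the integrated squared error of the CDF, which is also the excess continuous ranked probability score.

**Theorem 3** *Suppose that (1) holds with $G=\Lambda$ and $X$ bounded. If $\check Q(p\mid x)$ is regular in the DR model for all $p\in(0,1)$ and $x\in\mathscr X$, then*

$$\mathscr R(\check Q)-\mathscr R(\tilde Q)\ \ge\ \tfrac34\left[\mathscr R(\hat Q)-\mathscr R(\tilde Q)\right]\ \ge\ 0 .$$

## 5 The linear location-scale model

Now let

$$Y=X^\top\theta+\sigma(X)U,\qquad \sigma(x)=x^\top\eta, \tag{6}$$

where $\sigma$ is positive and bounded away from zero on $\mathscr X$, and $X$ and $U$ are as in Section 2. Put $Z=X/\sigma(X)$ and $\xi_y=(y-T)/\sigma(X)$.

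We give DR the advantage of knowing $\eta$, so that it is a binary regression on $Z$. Estimating $\eta$ in the same binary likelihood cannot lower the asymptotic variance. For QR we weight the observations by $1/\sigma(X_i)$, which amounts to ordinary QR of $Y/\sigma(X)$ on $Z$. See Koenker and Zhao (1994) for the version with estimated weights. The variances become

$$V(\hat F(y\mid X))=g(\xi_y)^2Z^\top\big(\mathrm E\,[w(\xi_y)ZZ^\top]\big)^{-1}Z,\qquad V(\tilde F(y\mid X))=\psi(\xi_y)Z^\top(\mathrm E\,ZZ^\top)^{-1}Z .$$

**Theorem 4** *Suppose that (6) holds, $G$ is symmetric about its median, and $w$ is nonincreasing to the right of the median. Then weighted QR and DR with known $\eta$ satisfy $ARE_F(y)\ge1$ for every $y$.*

This does not conflict with the reversals that KLP report under heteroskedasticity. Those are pointwise, concern unweighted QR, and arise in a model where a scale regressor is excluded from the location.

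## 6 Conclusions

KLP showed that a single ARE governs both probabilities and quantiles. For the linear location model we have found its exact range, and characterized the error distributions for which its averages over the design always favor QR. With logistic errors and bounded regressors, the disadvantage of DR at each quantile level belongs to the DR model itself, because no regular estimator avoids it.

All these comparisons concern first-order asymptotic variances under correct specification, averaged over the design that generated the sample. We have not shown that the constant $3/4$ in Theorem 3 is best possible, nor that Theorems 2 and 3 hold for other links.

## References

Anderson W.N., and Duffin R.J. (1969). Series and parallel addition of matrices. *Journal of Mathematical Analysis and Applications*, 26: 576–594.

Chen K., Lin Y., Wang Z., and Ying Z. (2017). Nearly semiparametric efficient estimation of quantile regression. arXiv:1705.09599.

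Chernozhukov V., Fernández-Val I., and Melly B. (2013). Inference on counterfactual distributions. *Econometrica*, 81: 2205–2268.

Erickson K.B. (1973). The strong law of large numbers when the mean is undefined. *Transactions of the American Mathematical Society*, 185: 371–381.

Foresi S., and Peracchi F. (1995). The conditional distribution of excess returns: An empirical analysis. *Journal of the American Statistical Association*, 90: 451–466.

Kato R., and Sasaki Y. (2026). Root-$n$ asymptotically normal estimation of unconditional quantile partial effects. arXiv:2612.00350.

Koenker R., and Bassett G. (1978). Regression quantiles. *Econometrica*, 46: 33–50.

Koenker R., Leorato S., and Peracchi F. (2013). Distributional vs. quantile regression. EIEF Working Paper 29/13.

Koenker R., and Zhao Q. (1994). L-estimation for linear heteroscedastic models. *Journal of Nonparametric Statistics*, 3: 223–235.

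Leorato S., and Peracchi F. (2015). Comparing distribution and quantile regression. EIEF Working Paper.

Peracchi F. (2002). On estimating conditional quantiles and distribution functions. *Computational Statistics & Data Analysis*, 38: 433–447.

Reid W.T. (1972). *Riccati Differential Equations*. Academic Press: New York.

van der Vaart A.W. (1998). *Asymptotic Statistics*. Cambridge University Press: Cambridge.

## A Proofs

We begin with two lemmas. Both build on the standard fact that leverages in a weighted regression on $d$ variables have mean $d$. The truncation in the second case of Lemma 1 is in the spirit of Erickson (1973), and Lemma 2 is a matrix analogue of Chebyshev's association inequality.

**Lemma 1** *Let $k:\mathbb R\to(0,\infty)$ be bounded and log-concave, and let $K(y)=\mathrm E\,[k(y-T)XX^\top]$. Then, for every $u$,*

$$\mathrm E\,[X^\top K(u+T)^{-1}X]\ \ge\ d/k(u).$$

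*If $\ln k$ is strictly concave, equality holds if and only if the design is saturated for $\theta$.*

*Proof.* Let $s$ be the slope of a supporting line of $\ln k$ at $u$, so that

$$\rho(t)=e^{-st}k(u+t)/k(u)\le1\quad\text{for all }t.$$

Put $W=e^{-sT}$ and let $(X_*,T_*,W_*)$ be an independent copy of $(X,T,W)$. Then

$$k(u+T-T_*)=k(u)\,\rho(T-T_*)\,W_*/W. \tag{7}$$

*Case 1: $\mathrm E\,W\|X\|^2<\infty$.* Let $S=\mathrm E\,[WXX^\top]$ and $c=WS^{-1}X$. Then $\mathrm E\,X^\top c=d$ and, by (7),

$$\mathrm E\,[c^\top K(u+T)c]=k(u)\,\mathrm E\big[WW_*(X^\top S^{-1}X_*)^2\rho(T-T_*)\big]\le k(u)\,d, \tag{8}$$

because $\mathrm E\,[WW_*(X^\top S^{-1}X_*)^2]=d$. The Cauchy–Schwarz inequality gives

$$d^2\le\mathrm E\,[X^\top K(u+T)^{-1}X]\;\mathrm E\,[c^\top K(u+T)c],$$

and the bound follows.

*Case 2: $\mathrm E\,W\|X\|^2=\infty$.* We show that the expectation in the lemma is infinite. For $t>0$ let $m(t)=\mathrm E\,[\min(W,t)\|X\|^2]$. This function is finite and increases to infinity, while $m(t)/t$ is nonincreasing. Hence the variables $\|X\|^2\min(W,t)/m(t)$ have mean one, tend to zero as $t\to\infty$, and are bounded by $D=\|X\|^2W/m(W)$. By dominated convergence, $\mathrm E\,D=\infty$.

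By (7), $k(u+T-T_*)\le(\sup k)\min(W_*,W)/W$, so $\operatorname{tr}K(u+T)\le(\sup k)\,m(W)/W$. Therefore

$$X^\top K(u+T)^{-1}X\ge\frac{\|X\|^2}{\operatorname{tr}K(u+T)}\ge\frac{D}{\sup k},$$

which has infinite mean.

*Equality.* Let $\ln k$ be strictly concave, so that $\rho(t)<1$ for $t\ne0$. Equality in the lemma requires Case 1 and equality in (8). Thus $X^\top S^{-1}X_*=0$ almost surely on $\{T\ne T_*\}$. By continuity, $x^\top S^{-1}x_*=0$ for all $x,x_*\in\mathscr X$ with $x^\top\theta\ne x_*^\top\theta$. The spaces $\mathscr V_t$ are then mutually orthogonal in the inner product defined by $S^{-1}$. They span $\mathbb R^d$ because $P$ is nonsingular, so the design is saturated.

Conversely, let the design be saturated. In a basis adapted to the direct sum, $P$ and $K(y)$ are block diagonal with blocks $P_t$ and $k(y-t)P_t$. Hence $X^\top K(u+T)^{-1}X=X^\top P^{-1}X/k(u)$, whose mean is $d/k(u)$. ∎

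**Lemma 2** *Suppose that $\psi(u)>\psi(v)$ implies $w(u)\ge w(v)$. Let $Z$ be a random $d$-vector with $S=\mathrm E\,ZZ^\top$ finite and nonsingular, let $\xi$ be any random variable, and let $K=\mathrm E\,[w(\xi)ZZ^\top]$. Then*

$$\mathrm E\,[\psi(\xi)w(\xi)Z^\top K^{-1}Z]\ \ge\ \mathrm E\,[\psi(\xi)Z^\top S^{-1}Z].$$

*Proof.* Since $\psi=\int_0^\infty1\{\psi>t\}\,dt$, it suffices to prove the inequality with $\psi$ replaced by the indicator of $\Gamma=\{u:\psi(u)>t\}$, for $t>0$. The complement of $\Gamma$ is nonempty. Let $\kappa>0$ be the supremum of $w$ on that complement. By assumption, $w\ge\kappa$ on $\Gamma$.

Write $K=K_1+K_0$ and $S=S_1+S_0$, where the subscripts 1 and 0 denote the contributions of $\{\xi\in\Gamma\}$ and $\{\xi\notin\Gamma\}$. Then $K_1\succeq\kappa S_1$ and $K_0\preceq\kappa S_0$. The matrix $\bar K=K_1+\kappa S_0$ thus satisfies both $\bar K\succeq K$ and $\bar K\succeq\kappa S$. Consequently

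$$\operatorname{tr}(K^{-1}K_1)\ge\operatorname{tr}(\bar K^{-1}K_1)=d-\kappa\operatorname{tr}(\bar K^{-1}S_0)\ge d-\operatorname{tr}(S^{-1}S_0)=\operatorname{tr}(S^{-1}S_1),$$

as required. ∎

### Proof of Theorem 1

*Sufficiency.* In (i), sufficiency and the equality statement follow from (2), (3) and Lemma 1 with $k=w$.

Under the condition in (ii), $\psi$ is a strictly decreasing function of the distance from the median, and $w$ is a nonincreasing function of that distance. Since $g^2=\psi w$, Lemma 2 with $Z=X$ and $\xi=y-T$ gives $ARE_F(y)\ge1$.

*Three-point designs.* For the remaining claims take $d=2$ and $\theta=(0,1)^\top$. Let $X=x_i=(1,t_i)^\top$ with probability $\pi_i>0$, where $t_1,t_2,t_3$ are distinct. There are numbers $\ell_i$, all nonzero, with $\sum_i\ell_ix_i=0$. Let $q$ be the probability vector with $q_i\propto\ell_i^2/\pi_i$. Every positive probability vector $q$ arises from some choice of the $\pi_i$.

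For positive weights $v=(v_1,v_2,v_3)$, consider the $3\times2$ matrix with rows $\sqrt{\pi_iv_i}\,x_i^\top$. Its column space is the orthogonal complement of the vector with elements $\ell_i/\sqrt{\pi_iv_i}$. Computing the diagonal of the projection onto this space in two ways gives

$$h_i(v):=\pi_iv_i\,x_i^\top\Big(\sum_j\pi_jv_jx_jx_j^\top\Big)^{-1}x_i=1-\frac{q_i/v_i}{\sum_jq_j/v_j}. \tag{9}$$

*Necessity in (i).* Fix $u=u_p$ and $t\ne0$, and take $(t_1,t_2,t_3)=(t,0,2t)$. By (2) and (3), $2\,ARE_Q(p)=\sum_ih_i(v^{(i)})$, where $v^{(i)}_j=w(u+t_i-t_j)$. As $q\to(\frac12,\frac12,0)$, formula (9) gives

$$2\,ARE_Q(p)\to1+\frac{w(u)}{w(u)+w(u+t)}+\frac{w(u)}{w(u)+w(u-t)}.$$

The limit is at least 2 if and only if $w(u+t)w(u-t)\le w(u)^2$. So dominance for all designs and levels makes $\ln w$ midpoint concave. Being continuous, it is concave.

*Necessity in (ii).* Take $y=0$, $t_i=-z_i$ for distinct $z_i$, and $v_i=w(z_i)$. The numerator of $ARE_F(0)$ minus its denominator is $\sum_i\psi(z_i)[h_i(v)-h_i(1,1,1)]$. As $q\to(\frac12,\frac12,0)$, this tends to

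$$\frac{[\psi(z_1)-\psi(z_2)]\,[w(z_1)-w(z_2)]}{2[w(z_1)+w(z_2)]}.$$

Dominance therefore requires $w(u_p)\ge w(u_{p'})$ whenever $|p-\frac12|<|p'-\frac12|$. In particular, $w$ is nonincreasing to the right of the median and, by continuity, $w(u_p)=w(u_{1-p})$. Since $du_p/dp=[p(1-p)w(u_p)]^{-1/2}$, the sum $u_p+u_{1-p}$ is constant. Hence $G$ is symmetric.

*Part (iii).* The lower bound follows from $A(y)\preceq(\sup w)P$. In the preceding construction take $z_1=u_p$ and $q=(1-\varepsilon-\varepsilon^2,\varepsilon,\varepsilon^2)$. By (9),

$$e(p,x_1)=\frac{h_1(v)}{h_1(1,1,1)}\to\frac{w(u_p)}{w(z_2)}\qquad\text{as }\varepsilon\to0.$$

Here $z_2\ne u_p$ is arbitrary and $w$ is continuous. Also $\inf w=0$, because $\int\sqrt{w(u)}\,du=\int_0^1[r(1-r)]^{-1/2}dr<\infty$. Both claims follow. ∎

### Proof of Theorem 2

*Information inequality.* For $b\in\mathscr B$, the conditional density in (4) is $\lambda(z-x^\top\theta+hx^\top b(z))\,[1+hx^\top b'(z)]$. Near $h=0$, its logarithm has first and second derivatives in $h$ that are bounded uniformly in $(z,x)$. The submodel is therefore differentiable in quadratic mean, with score and information

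$$s_b(z,x)=\frac{\partial_z[\lambda(z-x^\top\theta)\,x^\top b(z)]}{\lambda(z-x^\top\theta)},\qquad \mathscr I(b)=\mathrm E\,s_b(Y,X)^2 .$$

By implicit differentiation, the derivative of $Q_h(p\mid x)$ at $h=0$ is $-x^\top b(y)$, where $y=Q(p\mid x)$.

We use Hájek's convolution theorem (van der Vaart 1998, Theorem 8.8). In a one-parameter model that is differentiable in quadratic mean with information $\mathscr I>0$, the limit law of a regular estimator of a parameter with derivative $\delta$ is the convolution of $\mathscr N(0,\delta^2/\mathscr I)$ with some probability law. Hence, whenever $\mathscr I(b)>0$,

$$V(\check Q(p\mid x))\ge[x^\top b(y)]^2/\mathscr I(b). \tag{10}$$

Inequality (10) extends to bounded, continuous, piecewise continuously differentiable $b$ with bounded derivative. Indeed, mollified versions of such a $b$ lie in $\mathscr B$ and converge to it uniformly, while their derivatives converge boundedly and almost everywhere.

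*Part (i).* Fix $y$. For $c,c_0\in\mathbb R^d$ let

$$b(z)=\begin{cases}c-c_0+c_0\,e^{z-y},& z\le y,\\ c_0+(c-c_0)\,e^{y-z},& z\ge y,\end{cases}$$

so that $b(y)=c$. Condition on $X$ and write

$$F=\Lambda(y-T),\qquad v=\Lambda(z-T),\qquad a=X^\top c,\qquad r=X^\top c_0-Fa .$$

Since $e^{z-y}=v(1-F)/[(1-v)F]$,

$$v(1-v)X^\top b(z)=\begin{cases}v\,[(1-F)a+r(v-F)/F],& v\le F,\\ (1-v)\,[Fa+r(v-F)/(1-F)],& v\ge F.\end{cases}$$

The score is the derivative of this expression with respect to $v$:

$$s_b=\begin{cases}(1-F)a+r\,(2v-F)/F,& v<F,\\ -Fa+r\,(1+F-2v)/(1-F),& v>F.\end{cases}$$

At $z=Y$, the variable $v$ is uniform on $(0,1)$. Conditionally on either branch, the factor multiplying $r$ is uniform on $(-1,1)$. Therefore

$$\mathrm E\,(s_b^2\mid X)=F(1-F)a^2+r^2/3 .$$

Omit the argument $y$ and choose $c_0=P^{-1}Mc$. Because $\mathrm E\,[F^2XX^\top]=M-A$, we obtain $\mathrm E\,r^2=c^\top(N-A)c$. This shows that $N\succeq A$ and that

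$$\mathscr I(b)=c^\top\left(\tfrac23A+\tfrac13N\right)c .$$

Taking $c=(\frac23A+\frac13N)^{-1}x$ in (10) gives the first inequality. The second follows from $N\succeq A$.

*Part (ii).* Since $N=MP^{-1}(P-M)$,

$$N^{-1}=M^{-1}+(P-M)^{-1}. \tag{11}$$

The matrices $M$ and $P-M$ have the form of $K$ in Lemma 1, with $k=\Lambda$ and $k=1-\Lambda$ respectively. Both functions are bounded and strictly log-concave. Hence

$$\mathrm E\,[X^\top N(u_p+T)^{-1}X]\ge\frac dp+\frac d{1-p}=\frac d{p(1-p)},$$

with strict inequality unless the design is saturated. Together with (i), this proves (ii).

*Part (iii).* The first element of $x$ is one, so (11) and the Cauchy–Schwarz inequality give $x^\top N^{-1}x\ge x^\top M^{-1}x\ge1/M_{11}$. Under $\tau\theta$, at $y=Q(p\mid x)$,

$$M_{11}=\mathrm E\,\Lambda\big(u_p+\tau(x^\top\theta-T)\big)\to F_T(x^\top\theta),$$

where $F_T$ is the continuous distribution function of $T=X^\top\theta$. Since $F_T(T)$ is uniform on $(0,1)$, we have $\mathrm E\,[1/F_T(T)]=\infty$. By Fatou's lemma, the average of the lower bound in (i) diverges. That bound does not depend on the estimator. ∎

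### Proof of Theorem 3

The proof uses the classical representation of quadratic functionals by matrix Riccati equations (Reid 1972), and the parallel sum of matrices (Anderson and Duffin 1969). We derive the facts we need.

Write $F=\Lambda(y-T)$ and $\lambda=F(1-F)$, let primes denote derivatives in $y$, and define

$$B=\mathrm E\,[\lambda^2XX^\top],\qquad C=\mathrm E\,[\lambda FXX^\top].$$

The matrices $A$, $B$, $C$ and $A-C$ are smooth in $y$ and positive definite. Differentiation gives

$$A'=A-2C,\qquad C'=3B-C. \tag{12}$$

The substitution $p=\Lambda(y-T)$ and Tonelli's theorem give $\mathscr R(\hat Q)=\int\operatorname{tr}(A^{-1}B)\,dy$. This is finite because $T$ is bounded, so that $B\preceq\text{const}\cdot e^{-|y|}A$.

*The information as a quadratic functional.* Let $b$ be as in (10), possibly only piecewise smooth, and let $a=X^\top b(y)$. The score is $a'+(1-2F)a$. Direct differentiation shows that

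$$\begin{aligned}\lambda a'^2+2\lambda^2a^2&=\lambda[a'+(1-2F)a]^2-[\lambda(1-2F)a^2]'\\&=\lambda[a'-Fa]^2+[\lambda Fa^2]'\\&=\lambda[a'+(1-F)a]^2-[\lambda(1-F)a^2]'.\end{aligned}$$

Let $\mathscr I_-(b;y)$ and $\mathscr I_+(b;y)$ be the integrals of $b'^\top Ab'+2b^\top Bb$ over $(-\infty,y)$ and $(y,\infty)$. Take expectations in the three identities and integrate. The boundary terms at infinity vanish, so $\mathscr I(b)=\mathscr I_-(b;y)+\mathscr I_+(b;y)$ and

$$\mathscr I_-(b;y)\ge b(y)^\top C(y)b(y),\qquad \mathscr I_+(b;y)\ge b(y)^\top[A(y)-C(y)]b(y). \tag{13}$$

*Choice of submodels.* Fix $L>0$. Let the $d\times d$ matrix function $\Phi$ equal the identity on $(-\infty,-L]$. On $[-L,L]$, let it solve the linear equation

$$(A\Phi')'=2B\Phi,\qquad (A\Phi')(-L)=2\int_{-\infty}^{-L}B .$$

For $|y|\le L$,

$$(\Phi^\top A\Phi')(y)=\int_{-\infty}^y\big(\Phi'^\top A\Phi'+2\Phi^\top B\Phi\big),$$

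which is symmetric and positive definite. So $\Phi(y)$ is invertible, and $R_-=A\Phi'\Phi^{-1}$ is symmetric and positive definite. For $b=\Phi(\cdot)\Phi(y)^{-1}c$ we have $b(y)=c$ and $\mathscr I_-(b;y)=c^\top R_-(y)c$.

The mirror construction, started at $L$, gives a matrix $R_+$ with $R_+(L)=2\int_L^\infty B$ and the same property for $\mathscr I_+$. By differentiation and by (13),

$$R_-'=2B-R_-A^{-1}R_-,\quad R_+'=-2B+R_+A^{-1}R_+,\quad R_-\succeq C,\quad R_+\succeq A-C. \tag{14}$$

Put $J=R_-+R_+$, so that $J\succeq A$. Join the two functions at $y$ and take $c=J(y)^{-1}x$ in (10). This yields $V(\check Q(p\mid x))\ge x^\top J(y)^{-1}x$ whenever $y=Q(p\mid x)\in[-L,L]$. Therefore

$$\mathscr R(\check Q)\ge\int_{-L}^L\operatorname{tr}(J^{-1}B)\,dy. \tag{15}$$

*Two trace identities.* Let $H=(R_-^{-1}+R_+^{-1})^{-1}=R_-J^{-1}R_+=R_+J^{-1}R_-$. By (14),

$$\begin{aligned}[\operatorname{tr}(J^{-1}R_-)]'&=\operatorname{tr}(J^{-1}R_-'J^{-1}R_+)-\operatorname{tr}(J^{-1}R_+'J^{-1}R_-)\\&=2\operatorname{tr}(J^{-1}B)-\operatorname{tr}(A^{-1}HJ^{-1}R_-)-\operatorname{tr}(A^{-1}HJ^{-1}R_+)\\&=2\operatorname{tr}(J^{-1}B)-\operatorname{tr}(A^{-1}H).\end{aligned}$$

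Let $H_0=[C^{-1}+(A-C)^{-1}]^{-1}=C-CA^{-1}C$. By (12),

$$[\operatorname{tr}(A^{-1}C)]'=3\operatorname{tr}(A^{-1}B)-2\operatorname{tr}(A^{-1}H_0).$$

Inversion reverses the order of positive definite matrices, so (14) implies $H\succeq H_0$. Combining the two identities,

$$\operatorname{tr}(J^{-1}B)\ \ge\ \tfrac34\operatorname{tr}(A^{-1}B)+\left[\tfrac12\operatorname{tr}(J^{-1}R_-)-\tfrac14\operatorname{tr}(A^{-1}C)\right]'. \tag{16}$$

*Boundary terms.* Let $\varepsilon_L=\exp(-L+\sup_{x\in\mathscr X}|x^\top\theta|)$. Since $2\int_{-\infty}^u\lambda(z)^2dz\le\Lambda(u)^2=e^u\lambda(u)$, we have $C\preceq R_-\preceq\varepsilon_LA$ at $-L$. Symmetrically, $A-C\preceq R_+\preceq\varepsilon_LA$ at $L$. Because $J\succeq A$, both $\operatorname{tr}(J^{-1}R_-)$ and $\operatorname{tr}(A^{-1}C)$ are within $d\varepsilon_L$ of zero at $-L$, and within $d\varepsilon_L$ of $d$ at $L$.

Integrate (16) over $[-L,L]$, apply (15), and let $L\to\infty$. This gives

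$$\mathscr R(\check Q)\ge\tfrac34\mathscr R(\hat Q)+\tfrac14d .$$

Since $\mathscr R(\tilde Q)=d$, this is the first inequality of the theorem. The second follows from Theorem 1(i). ∎

### Proof of Theorem 4

As in the proof of Theorem 1(ii), the assumptions on $G$ imply the hypothesis of Lemma 2. The matrix $\mathrm E\,ZZ^\top$ is finite because $\sigma$ is bounded away from zero, and it is nonsingular because $P$ is. Since $g^2=\psi w$, Lemma 2 with $Z=X/\sigma(X)$ and $\xi=\xi_y$ gives $\mathrm E\,V(\hat F(y\mid X))\ge\mathrm E\,V(\tilde F(y\mid X))$. ∎
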